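\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[left=1.25in,top=1in,right=1.25in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\ty}{\widetilde y}
\newcommand{\eps}{\varepsilon}
\newcommand{\te}{\widetilde\varepsilon}
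\newcommand{\spe}{\mathrm{sp}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Beyond the Golden Ratio: The Exact Limit of Recursive Training Under Overparametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model retrained on fresh real labels together with synthetic labels from its predecessor can avoid collapse. For least squares and min-norm interpolation, the best weight on the real labels is known to be the reciprocal of the golden ratio. We ask how small the long-run risk can be when the retraining rule is arbitrary. We answer this exactly for overparametrized linear regression with Gaussian noise and Gaussian random effects, under a general design and feature covariance. The optimal risk is the value of a convex program with one determinant constraint. No rule beats this value on average over any horizon, in any dimension, and in high dimensions it is approached after a bounded number of generations. The rule that approaches it stores a codeword summarizing past real data inside the fitted coefficients, and each generation recovers the codeword from its labels. This lowers the golden-ratio variance factor $0.618$ to at most $\kappa_\star\approx0.485$, a constant that we show is best possible, and it keeps the variance bounded at the interpolation threshold. For isotropic features we reduce the optimal risk to a scalar formula and find the exact signal-to-noise ratio below which linear mixing is optimal among all rules. When the covariates are redrawn in every generation, we show that the optimal risk is of order $\mathrm{SNR}^{1-n/p}$ in units of the noise variance, whereas mixing incurs risk of order $\mathrm{SNR}$.
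\end{abstract}

\section{Introduction}

Models that are repeatedly trained on the outputs of their predecessors tend to deteriorate, an effect known as \emph{model collapse} \citep{shumailov,alemohammad,dohmatob}. Collapse can be avoided by retaining all past data \citep{gerstgrasser,dey}. When old labels must be discarded, it can still be avoided by \emph{fresh data augmentation}, in which each generation receives a new batch of real labels and a batch of synthetic labels from the previous model. The synthetic labels are then the only link to the past. This raises two questions. How much of what earlier generations learned can be kept through this link, given that the models must also predict well? And is mixing the two kinds of labels the right way to keep it?

Existing theory answers these questions within particular families of estimators. In low dimensions, \citet{he} showed that for equal batch sizes the best weight on real data is $1/\varphi$, where $\varphi=(1+\sqrt5)/2$. Our starting point is the work of \citet{garg}, who studied overparametrized regression. They derived the long-run risks of min-$\ell_2$-norm interpolation and ridge regression on mixed labels. For the interpolator they proved that $1/\varphi$ is again the best weight, and that it multiplies the single-batch variance by $1/\varphi\approx0.618$. Later work optimizes over richer families in related protocols, including unconstrained weights \citep{dang}, the number of self-training rounds \citep{wu}, and signed ensembles of checkpoints \citep{wang}. \citet{amin} show that uniform weighting of contaminated data can be suboptimal. None of these results limits what a different algorithm could achieve under fresh data augmentation.

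Lower bounds over all algorithms are known for other protocols. \citet{kanabarA,kanabarB} give minimax bounds, up to constants, for estimating a discrete distribution from accumulating data of uncertain provenance. They also observe that deliberately altering a released model can help later estimators. \citet{prystawski} prove a Fano-type inequality for chains of learners linked by a channel of prescribed rate. In our problem no rate is prescribed, because the message sent to the next generation is the deployed model itself. An action that doubles as a signal is the source of difficulty in the two-stage control problem of \citet{witsenhausen}, where quantization can beat linear strategies; see \citet{grover} for information-theoretic bounds and \citet{zhu} for a multistage version with linear signaling. Here the horizon is unbounded and new data arrive at every stage.

We keep the data-generating process of \citet{garg} and let each generation apply an arbitrary function to its real and synthetic labels. Our contributions are the following.

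(i) \textbf{The optimal risk over all rules.} We show that the best long-run risk is the value of an explicit convex program (Theorem~\ref{thm:main}). The lower bound holds exactly for every dimension and horizon. The matching rule combines linear mixing, in which the synthetic weight is the square of the real weight, with a codeword handed down through the generations. For isotropic features the program reduces to a scalar formula (Theorem~\ref{thm:iso}). To our knowledge, this is the first exact characterization of optimal retraining under fresh data augmentation.

(ii) \textbf{The constant that replaces the golden ratio.} For every covariance, the variance factor $1/\varphi$ can be lowered to $\kappa_\star\approx0.485$, and no smaller constant works for all problems (Theorem~\ref{thm:kappa}). Since $\kappa_\star<1/2$, one real batch and one synthetic batch can give lower risk than interpolating the average of two real batches. For isotropic features, the optimal factor tends to zero at the interpolation threshold.

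(iii) \textbf{A sharp threshold for linear mixing.} For isotropic features with $p/n\to\gamma$, mixing with direction-dependent weights is optimal among all rules if and only if the signal-to-noise ratio is at most $q_c/(1+\gamma^{-1/2})^2$, where $q_c\approx0.2854$ is an explicit algebraic number (Theorem~\ref{thm:threshold}).

Our construction borrows hybrid analog--digital coding \citep{minero} and the likelihood encoder \citep{cuff,song} from information theory. The main new ingredients are an entropy inequality for arbitrary retraining chains (Lemma~\ref{lem:entropy}) and a reduction showing that the resulting bound is tight (Proposition~\ref{prop:hybrid}).

\paragraph{Paper Structure}
Section~\ref{sec:setup} defines retraining rules and their risk. Section~\ref{sec:main} states the main results. Section~\ref{sec:fresh} treats covariates that change over time, and Section~\ref{sec:disc} discusses limitations and open questions. All proofs are in the supplementary material.

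\section{Problem Setup}\label{sec:setup}

Fix a design $X\in\R^{n\times p}$ with $p\ge n$ and a feature covariance $\Sigma\in\R^{p\times p}$. Generation $t$ receives real and synthetic labels
\begin{equation}\label{eq:model}
y_t=X\beta+\eps_t\quad(t\ge0),\qquad \ty_t=X\hb_{t-1}+\te_t\quad(t\ge1).
\end{equation}

\begin{defn}\label{def:rule}
A \emph{retraining rule} is a sequence of measurable maps with values in $\R^p$,
\[
\hb_0=f_0(y_0,\omega),\qquad \hb_t=f_t(y_t,\ty_t,\omega)\quad(t\ge1),
\]
such that each $\hb_t$ has a finite second moment. Here $\omega$ is a random seed shared by all generations. The maps may depend on $X$, $\Sigma$ and the distributional parameters.
\end{defn}

A generation has no access to earlier labels or earlier coefficients. The definition covers the interpolators, ridge estimators and dynamic weights of \citet{garg}. It also covers other penalties and any way of filtering the synthetic labels using the current data.

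\begin{ass}\label{ass}
(i) The signal $\beta\sim\cN(0,bI/p)$, the noise vectors $\eps_t,\te_t\sim\cN(0,I)$ and the seed are mutually independent.

(ii) The eigenvalues of $\Sigma$ and of $XX^\top/p$ lie in $[\tau,\tau^{-1}]$ for a constant $\tau>0$.
\end{ass}

Part (i) is the Gaussian case of the random-effects model. We measure labels in units of the noise, so $b>0$ is the signal-to-noise ratio (SNR). For noise variance $\sigma^2$ and signal strength $b\sigma^2$, every risk below is multiplied by $\sigma^2$.

By the \emph{proportional regime} we mean that $p/n\to\gamma>1$ and $X=Z\Sigma^{1/2}$, where the spectrum of $\Sigma$ stays in a compact subset of $(0,\infty)$ and $Z$ is the $n\times p$ corner of an i.i.d.\ array with mean $0$, variance $1$ and finite fourth moment. Almost surely, the spectral distribution of $ZZ^\top/p$ then converges to the Marchenko--Pastur law $\pi_\gamma$ with support $[(1-\gamma^{-1/2})^2,(1+\gamma^{-1/2})^2]$, and its extreme eigenvalues converge to the two endpoints \citep{bai}. Part (ii) therefore holds for all large $n$.

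\subsection{Risk}

The out-of-sample risk of generation $t$, given $X$, is
\[
R_t=\E\|\hb_t-\beta\|_\Sigma^2,\qquad\text{where }\|v\|_\Sigma^2=v^\top\Sigma v .
\]
The labels depend on $\beta$ only through $\theta=X\beta\sim\cN(0,Q)$, where $Q=bXX^\top/p$. The remaining part $\beta-X^\dagger\theta$ is independent of all the data. Hence
\begin{equation}\label{eq:risk}
R_t=b\cB_n+\E\|\hb_t-X^\dagger\theta\|_\Sigma^2,\qquad \cB_n=p^{-1}\Tr[(I-X^\dagger X)\Sigma].
\end{equation}
Put $\cV_n=\Tr[(X^\top X)^\dagger\Sigma]$. For the mixed interpolator $\hb_t=X^\dagger(wy_t+(1-w)\ty_t)$, the proof of \citet[Theorem 3.1]{garg} gives
\begin{equation}\label{eq:golden}
\lim_{t\to\infty}R_t=b\cB_n+\frac{w^2+(1-w)^2}{w(2-w)}\,\cV_n\ \ge\ b\cB_n+\varphi^{-1}\cV_n,
\end{equation}
with equality at $w=\varphi^{-1}$. This is our benchmark.

\section{Main Results}\label{sec:main}

Our results are stated in terms of the second moments of one generation in a steady state.

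\begin{defn}\label{def:adm}
Let $K$ be a centered Gaussian law of $(\theta,\eps,\ty,\hb)\in\R^{3n+p}$, and write $y=\theta+\eps$ and $a=X\hb$. We call $K$ \emph{admissible} if $\Cov(\theta)=Q$, $\Cov(\eps)=I$, the vector $\eps$ is uncorrelated with $(\theta,\ty)$, and
\begin{equation}\label{eq:steady}
\E[\ty\theta^\top]=\E[a\theta^\top],\qquad \E[\ty\ty^\top]=\E[aa^\top]+I .
\end{equation}
\end{defn}

Condition \eqref{eq:steady} says that the synthetic labels a generation receives have the same moments as those it emits. We do not require $\hb$ to be a function of $(y,\ty)$ under $K$. Define
\begin{align}
r(K)&=b\cB_n+\E\|\hb-X^\dagger\theta\|_\Sigma^2,\nonumber\\
\Psi(K)&=\log\frac{\det\Cov(\theta\mid y,\ty,\hb)\,\det\Cov(\ty\mid y)\,\det\Cov(\eps\mid a-\ty)}{\det\Cov(\theta\mid y)}\in[-\infty,\infty),\label{eq:psi}\\
\cR_n&=\inf\{r(K):K\text{ admissible},\ \Psi(K)\ge0\}.\label{eq:program}
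\end{align}
We identify $K$ with its covariance matrix. Admissibility imposes linear constraints, $r$ is affine, and $\Psi$ is concave (Appendix~\ref{app:notation}). Thus \eqref{eq:program} is a finite-dimensional convex program.

\subsection{The optimal risk: Correlated features}

\begin{thm}[Optimal risk]\label{thm:main}
Suppose Assumption~\ref{ass} holds.

(i) Every retraining rule satisfies, for every $T\ge0$,
\[
\frac1{T+1}\sum_{t=0}^TR_t\ge\cR_n .
\]
In particular, $\limsup_{t\to\infty}R_t\ge\cR_n$.

(ii) For every $\delta>0$ there are $n_0$ and $t_0$, depending only on $(\delta,\tau,b)$, such that whenever $p\ge n\ge n_0$, some retraining rule satisfies
\[
\sup_{t\ge t_0}R_t\le\cR_n+\delta .
\]
\end{thm}

The proof is in Appendix~\ref{app:main}. The rule in part (ii) imitates an idealized recursion that has access to a frozen summary $U$ of the signal.

\begin{defn}\label{def:hybrid}
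A \emph{hybrid scheme} consists of a matrix $\Gamma\in\R^{p\times n}$ for which $W=X\Gamma$ has $\|W\|_{\rm op}<1$, and a centered vector $U\in\R^p$, jointly Gaussian with $\theta$, with mutual information $I(U;\theta)<\infty$. With noise independent of $(\theta,U)$, it iterates
\begin{equation}\label{eq:hybrid}
\hb_t=\Gamma\big(y_t+W^\top\ty_t\big)+U .
\end{equation}
\end{defn}

Given $(\theta,U)$, this is a stable linear recursion, so it has a unique stationary law.

\begin{prop}[Hybrid schemes suffice]\label{prop:hybrid}
(i) The stationary law $K$ of a hybrid scheme is admissible, and
\[
\tfrac12\Psi(K)=I(U;y,\ty)-I(U;\theta).
\]
(ii) For every admissible $K$ with $\Psi(K)>-\infty$, there is a hybrid scheme whose stationary law $K'$ satisfies $r(K')=r(K)$, $\Psi(K')\ge\Psi(K)$ and $\Cov_{K'}(\theta\mid y,\ty,\hb)\succeq\Cov_K(\theta\mid y,\ty,\hb)$.
\end{prop}

\textbf{The square law:} The fitted values of a hybrid scheme are $X\hb_t=Wy_t+WW^\top\ty_t+XU$. The weight on the synthetic labels is thus the square of the weight on the real labels. Golden-ratio mixing is the case $U=0$ and $\Gamma=wX^\dagger$ with $w+w^2=1$.

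\textbf{Passing the summary on:} A generation is not given $U$, so it has to recover it. Suppose $U$ is chosen from a fixed random list. About $e^{I(U;\theta)}$ entries are enough for the list to contain a suitable summary, while one generation's labels can distinguish about $e^{I(U;y,\ty)}$ entries. When $\Psi>0$, each generation can therefore identify $U$. By adding $U$ to its coefficients it improves its own predictions and also passes $U$ to its successor. Algorithm~\ref{alg} implements this. The distributions it uses are Gaussian and are specified in Appendix~\ref{app:upper}.

\begin{algorithm}[ht]
\caption{Retraining with an embedded codeword (one cycle)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a hybrid scheme; a warm-up length $m$; independent copies $U_1,\dots,U_L$ of $U$, generated from the seed.
\STATE \textbf{Warm-up:} $\hb_0\gets X^\dagger y_0$, and $\hb_t\gets X^\dagger(y_t+\ty_t)$ for $1\le t<m$.
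\STATE \textbf{Encode at $t=m$:} set $\bar y\gets(y_m+\ty_m)/(m+1)$ and draw $J$ with $\Pb(J=j)\propto \mathsf p(\bar y\mid U=U_j)$. Draw $S$ from its conditional law given $\bar y$ and $U=U_J$, and set $\hb_m\gets\Pi(\Gamma S+U_J)$. Here $\Pi$ is the radial projection onto $\{v:\|v\|_\Sigma\le n^{1/8}\}$.
\FOR{$t>m$}
\STATE Decode: $\widehat J\gets\argmax_j\mathsf p(y_t,\ty_t\mid U=U_j)$.
\STATE Update: $\hb_t\gets\Pi\big(\Gamma(y_t+W^\top\ty_t)+U_{\widehat J}\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The warm-up models predict poorly. To keep decoding errors from accumulating, we restart the cycle about every $\sqrt n$ generations, with a random phase. Warm-up then takes a vanishing fraction of the time, and its cost is included in Theorem~\ref{thm:main}(ii). The seed carries no information about the data. Fixing a good value of it gives a deterministic periodic rule whose time-averaged risk is at most $\cR_n+\delta$.
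\end{remark}

\subsection{Isotropic covariance}

In one dimension, with $X=1$ and $\theta\sim\cN(0,q)$, a hybrid scheme has three parameters: the weight $w\in(-1,1)$, a gain $\mu\in\R$ and a variance $B>0$. Put
\begin{equation}\label{eq:scalar}
N=\frac1{1-w^2},\qquad g=wN,\qquad c=1+\frac1q,
\end{equation}
and let $NU=(\mu-g)\theta+\xi$, with $\xi\sim\cN(0,B)$ independent of $\theta$. The relative error $\E(a-\theta)^2/q$ and the value of $\Psi$ are
\begin{equation}\label{eq:ellpsi}
\ell_q=(1-\mu)^2+\frac{N-1+B}{q},\qquad
\psi_q=\log\frac{\mu^2+c(N+B)}{g^2+cN+N(\mu-g)^2/B}.
\end{equation}
For a probability measure $\pi$ with compact support in $(0,\infty)$, define
\[
\Phi_\lambda(q)=\inf_{w,\mu,B}\,(\ell_q-\lambda\psi_q),\qquad
F_b(\pi)=\max_{\lambda\ge0}\int\Phi_\lambda(bs)\,d\pi(s).
\]

\begin{thm}[Isotropic optimal risk]\label{thm:iso}
Let $\Sigma=I$, and let $\pi_n$ be the spectral distribution of $XX^\top/p$. Then $\cR_n=b(1-n/p)+b(n/p)F_b(\pi_n)$. In the proportional regime, almost surely,
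\[
\lim_{n\to\infty}\ \inf_{\rm rules}\ \limsup_{t\to\infty}R_t=\cR_\infty:=b\Big(1-\frac1\gamma\Big)+\frac b\gamma F_b(\pi_\gamma).
\]
\end{thm}

The multiplier $\lambda$ is a price for information, common to all singular directions of $X$. Directions with $\psi_q>0$ carry information on behalf of directions with $\psi_q<0$.

\subsection{Comparison with golden-ratio mixing}

Let $\kappa_\star\approx0.48497$ be the unique positive solution of
\begin{equation}\label{eq:kappa}
\kappa+\frac{\kappa+1}{4(\kappa+2)}=\frac1{\sqrt{\kappa+2}} .
\end{equation}
The left side increases in $\kappa$ and the right side decreases. Evaluating both at $1/2$ shows that $\kappa_\star<1/2$.

\begin{thm}[The optimal variance factor]\label{thm:kappa}
(i) For every $X$, $\Sigma$ and $b$ satisfying Assumption~\ref{ass},
\[
\cR_n\le b\cB_n+\min\Big\{\kappa_\star\cV_n,\ n\det\big((X^\dagger)^\top\Sigma X^\dagger\big)^{1/n}\Big\}.
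\]
(ii) For $\Sigma=I$, write $\cR_\infty=b(1-1/\gamma)+\kappa(\gamma,b)/(\gamma-1)$. Then
\[
\kappa(\gamma,b)\le\min\Big\{\kappa_\star,\ e\Big(1-\frac1\gamma\Big)^\gamma\Big\},\qquad
\lim_{b\to\infty}\lim_{\gamma\to\infty}\kappa(\gamma,b)=\kappa_\star .
\]
\end{thm}

For $\Sigma=I$ we have $\cV_n\to1/(\gamma-1)$, so $\kappa_\star$ is the smallest constant that can replace $\varphi^{-1}$ in \eqref{eq:golden} for all problems. The second bound in (i) replaces the arithmetic mean of eigenvalues in $\cV_n$ by their geometric mean. As a result, $\kappa(\gamma,b)/(\gamma-1)\le e$ uniformly in $\gamma$ and $b$, whereas the variance in \eqref{eq:golden} diverges as $\gamma\downarrow1$.

\textbf{An example:} Take $w=1/3$, $\mu=1$ and $B=3/8$ in every direction. The scheme interpolates
\[
\tfrac13\,y_t+\tfrac19\,\ty_t+\tfrac59\,\bar U,
\]
where $\bar U$ is $\theta$ plus frozen noise of variance $24/25$ per coordinate. Its variance factor is $N-1+B=1/2$. Its codeword can be passed on, because $e^{\psi_q}=(16+24c)/(21+18c)\ge40/39$.

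\subsection{When is linear mixing optimal?}

A \emph{spectral rule} mixes the labels linearly, with weights that may vary across singular directions:
\[
\hb_t=X^\dagger\big[\phi_1(XX^\top/p)\,y_t+\phi_2(XX^\top/p)\,\ty_t\big],\qquad|\phi_2|<1 .
\]
This class contains the mixed interpolator and mixed ridge regression with any penalty and any weight in $(0,1]$. Let $\cR_n^{\spe}$ be the smallest long-run risk in the class. For $q>0$, let $w(q)$ be the unique $w\in(0,\varphi^{-1})$ with
\begin{equation}\label{eq:wq}
q=\frac{w(1-w^2)}{(1+w^2)(1-w-w^2)} .
\end{equation}
Let $w_c\approx0.2280$ be the unique root of $4w(1-w^3-w^4)=(1-w^2)^2$ in $(0,\varphi^{-1})$, and let $q_c\approx0.2854$ be the corresponding value of \eqref{eq:wq}.

\begin{thm}[Threshold for linear mixing]\label{thm:threshold}
Let $\Sigma=I$. The best spectral rule has $\phi_1(s)=w(bs)$ and $\phi_2=\phi_1^2$. We have $\cR_n=\cR_n^{\spe}$ if and only if $b\|XX^\top/p\|_{\rm op}\le q_c$. In the proportional regime,
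\[
\cR_\infty=\lim_{n\to\infty}\cR_n^{\spe}\qquad\text{if and only if}\qquad b\le\frac{q_c}{(1+\gamma^{-1/2})^2}.
\]
\end{thm}

Below the threshold, an explicit linear rule has the smallest possible long-run risk, even at finite $n$. Above it, every spectral rule is asymptotically suboptimal, including ridge regression with any tuning. Since $w(q)\to\varphi^{-1}$ only as $q\to\infty$, the golden-ratio weight emerges in a regime where mixing is no longer optimal. Theorems~\ref{thm:iso}--\ref{thm:threshold} are proved in Appendix~\ref{app:rest}.

\section{Beyond fixed covariates}\label{sec:fresh}

Now let generation $t$ use its own design $X_t$ in both equations of \eqref{eq:model}. The designs have i.i.d.\ $\cN(0,1)$ entries and are independent of each other and of everything else, and $\Sigma=I$. A rule has the form $\hb_t=f_t(X_t,y_t,\ty_t,\omega)$, and $R_t$ also averages over the designs. In this setting the mixed interpolator has bias at least $b(1-1/\gamma)$ for every weight \citep[Theorem E.1]{garg}.

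This bias can be reduced by rounding the coefficients. Let $\gamma_n=p/n$ and $\Delta=20\,b^{(1-1/\gamma_n)/2}$. Let $\cC$ be a maximal $\Delta$-separated subset of the ball of radius $2\sqrt b$ in $\R^p$, and let $[v]_{\cC}$ be a point of $\cC$ nearest to the projection of $v$ onto this ball. Start from any $\hb_0\in\cC$ and iterate
\begin{equation}\label{eq:round}
\check\beta_t=\argmin_{v\in\cC}\|\ty_t-X_tv\|,\qquad
\hb_t=\big[\check\beta_t+X_t^\dagger(y_t-X_t\check\beta_t)\big]_{\cC}.
\end{equation}
This rule is deterministic, is the same in every generation, and needs no warm-up.

\begin{thm}[Time-varying covariates]\label{thm:fresh}
Let $p/n\to\gamma>1$ and $b\ge1$. There are constants $c_\gamma,C_\gamma>0$, depending only on $\gamma$, such that every sequence of rules satisfies
\[
\limsup_{t\to\infty}\limsup_{n\to\infty}R_t\ge c_\gamma\,b^{1-1/\gamma},
\]
while for \eqref{eq:round} the left side is at most $C_\gamma\,b^{1-1/\gamma}$. Both statements also hold with the two limits interchanged.
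\end{thm}

The proof is in Appendix~\ref{app:fresh}. At any fixed level of overparametrization, the optimal relative error therefore tends to zero as the SNR grows. Rounding lets the $n$ synthetic labels identify all $p$ coefficients of the previous model.

\section{Discussion}\label{sec:disc}

We have determined the smallest long-run risk attainable under fresh data augmentation in the Gaussian linear model. For weak signals, it is enough to choose the mixing weights well. For stronger signals, a model should also be fitted so that its successor can decode it.

Our rules assume that the generations cooperate, know the model parameters, and can tell real labels from synthetic ones. The lower bound continues to apply when these advantages are removed. The decoders use exhaustive search, and finding practical codes remains open. Two further questions are the exact constant in Theorem~\ref{thm:fresh} and the optimal risk for non-Gaussian noise or structured signals. Finally, our arguments use the fact that synthetic labels are a noisy linear image of the coefficients. It would be interesting to know what replaces the constraint $\Psi\ge0$ for nonlinear generators.

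\begin{thebibliography}{99}\small

\bibitem[Alemohammad et~al.(2024)]{alemohammad}
S.~Alemohammad, J.~Casco-Rodriguez, L.~Luzi, A.~I. Humayun, H.~Babaei, D.~LeJeune, A.~Siahkoohi, and R.~Baraniuk. Self-consuming generative models go MAD. In \emph{ICLR}, 2024.

\bibitem[Amin et~al.(2026)]{amin}
K.~Amin, A.~Bie, W.~Kong, U.~Syed, and S.~Vassilvitskii. Learning from synthetic data: Limitations of ERM. arXiv:2601.15468, 2026.

\bibitem[Bai and Silverstein(2010)]{bai}
Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2nd edition, 2010.

\bibitem[Cover and Thomas(2006)]{cover}
T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem[Cuff(2013)]{cuff}
P.~Cuff. Distributed channel synthesis. \emph{IEEE Trans. Inf. Theory}, 59(11), 2013.

\bibitem[Dang et~al.(2026)]{dang}
H.~Dang, P.~Patil, and A.~Rinaldo. Optimal unconstrained self-distillation in ridge regression: Strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565, 2026.

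\bibitem[Dey and Donoho(2024)]{dey}
A.~Dey and D.~Donoho. Universality of the $\pi^2/6$ pathway in avoiding model collapse. arXiv:2410.22812, 2024.

\bibitem[Dohmatob et~al.(2024)]{dohmatob}
E.~Dohmatob, Y.~Feng, and J.~Kempe. Model collapse demystified: The case of regression. In \emph{NeurIPS}, 2024.

\bibitem[Garg et~al.(2025)]{garg}
A.~Garg, S.~Bhattacharya, and P.~Sur. Preventing model collapse under overparametrization: Optimal mixing ratios for interpolation learning and ridge regression. arXiv:2509.22341, 2025.

\bibitem[Gerstgrasser et~al.(2024)]{gerstgrasser}
M.~Gerstgrasser, R.~Schaeffer, A.~Dey, et~al. Is model collapse inevitable? Breaking the curse of recursion by accumulating real and synthetic data. arXiv:2404.01413, 2024.

\bibitem[Grover et~al.(2015)]{grover}
P.~Grover, A.~B. Wagner, and A.~Sahai. Information embedding and the triple role of control. \emph{IEEE Trans. Inf. Theory}, 61(4), 2015.

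\bibitem[He et~al.(2025)]{he}
H.~He, S.~Xu, and G.~Cheng. Recursive learning without collapse: A weighting-based stabilization framework. arXiv:2502.18049, 2025. Earlier title: Golden ratio weighting prevents model collapse.

\bibitem[Kanabar and Gastpar(2026a)]{kanabarA}
M.~Kanabar and M.~Gastpar. Model non-collapse: Minimax bounds for recursive discrete distribution estimation. \emph{IEEE Trans. Inf. Theory}, 72:1817--1830, 2026.

\bibitem[Kanabar and Gastpar(2026b)]{kanabarB}
M.~Kanabar and M.~Gastpar. Minimax bounds for watermarked and masked recursive discrete distribution estimation. arXiv:2608.31091, 2026.

\bibitem[Minero et~al.(2015)]{minero}
P.~Minero, S.~H. Lim, and Y.-H. Kim. A unified approach to hybrid coding. \emph{IEEE Trans. Inf. Theory}, 61(4), 2015.

\bibitem[Prystawski et~al.(2025)]{prystawski}
B.~Prystawski, D.~Arumugam, and N.~D. Goodman. Lossy communication constrains iterated learning. arXiv:2511.18220, 2025.

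\bibitem[Shannon(1957)]{shannon}
C.~E. Shannon. Certain results in coding theory for noisy channels. \emph{Information and Control}, 1(1):6--25, 1957.

\bibitem[Shumailov et~al.(2024)]{shumailov}
I.~Shumailov, Z.~Shumaylov, Y.~Zhao, N.~Papernot, R.~Anderson, and Y.~Gal. AI models collapse when trained on recursively generated data. \emph{Nature}, 631:755--759, 2024.

\bibitem[Song et~al.(2016)]{song}
E.~C. Song, P.~Cuff, and H.~V. Poor. The likelihood encoder for lossy compression. \emph{IEEE Trans. Inf. Theory}, 62(4), 2016.

\bibitem[Wang et~al.(2026)]{wang}
R.~Wang, Q.~Bu, and Z.~Liu. Synthetic outcome-augmented recursive learning as a checkpoint ensemble: Optimal weight selection and oracle prediction. arXiv:2612.22799, 2026.

\bibitem[Witsenhausen(1968)]{witsenhausen}
H.~S. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6(1):131--147, 1968.

\bibitem[Wu et~al.(2026)]{wu}
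M.~Wu, A.~Y. Yang, and Q.~Sun. Why self-training helps and hurts: Denoising vs.\ signal forgetting. arXiv:2602.14029, 2026.

\bibitem[Zhu and Ba\c{s}ar(2026)]{zhu}
Q.~Zhu and T.~Ba\c{s}ar. A multistage extension of Witsenhausen's counterexample with linear signaling. arXiv:2611.11181, 2026.

\end{thebibliography}

\newpage
\appendix
\noindent\textbf{Supplementary Material}

\section{Proof of Theorem~\ref{thm:main} and Proposition~\ref{prop:hybrid}}\label{app:main}

\subsection{Notations and standard facts}\label{app:notation}

Logarithms are natural, $h$ is differential entropy, and $\mathsf p$ denotes a density. We write $v_{\le j}$ for the first $j$ coordinates of $v$, and throughout $d=a-\ty$.

For a Gaussian law $K$, the matrix $\Cov_K(u\mid v)$ is the minimum of $\E[(u-Gv)(u-Gv)^\top]$ over matrices $G$, in the positive semidefinite order. It is therefore concave in the covariance matrix. Since $\log\det$ is concave and increasing, and the denominator in \eqref{eq:psi} does not depend on $K$, the function $\Psi$ is concave.

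We use two entropy inequalities \citep{cover}. First, if $(u,v)$ has the same second moments as a centered Gaussian law $K$, then
\begin{equation}\label{eq:maxent}
2h(u\mid v)\le\log\det\big(2\pi e\Cov_K(u\mid v)\big).
\end{equation}
Second, if $u$ is scalar and $\zeta\sim\cN(0,s)$ is independent of $(u,v)$, then
\begin{equation}\label{eq:epi}
e^{2h(u+\zeta\mid v)}\ge e^{2h(u\mid v)}+2\pi e\,s .
\end{equation}
This is the entropy power inequality for each value of $v$, averaged using the convexity of $x\mapsto\log(e^x+2\pi es)$.

We also use two random coding bounds. For a pair $(U,Y)$, let $\imath=\log[\mathsf p(Y\mid U)/\mathsf p(Y)]$ under the joint law. Let $U_1,\dots,U_L$ be i.i.d.\ copies of $U$, and let $x\in\R$. The soft covering lemma \citep[Section VII]{cuff} states that
\begin{equation}\label{eq:cover}
\E\,d_{\rm TV}\Big(\frac1L\sum_{j=1}^L\mathsf p(\cdot\mid U_j),\ \mathsf p(\cdot)\Big)\le\Pb(\imath>x)+\sqrt{e^x/L}.
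\end{equation}
If $J$ is uniform on $\{1,\dots,L\}$ and $Y\sim\mathsf p(\cdot\mid U_J)$, the maximum likelihood estimate $\widehat J$ satisfies \citep{shannon}
\begin{equation}\label{eq:pack}
\Pb(\widehat J\ne J)\le\Pb(\imath\le x)+Le^{-x}.
\end{equation}
When $(U,Y)$ is jointly Gaussian with $I(U;Y)<\infty$, the variable $\imath$ has mean $I(U;Y)$. Its variance is the sum of the squared canonical correlations, which is at most the dimension of $Y$.

\subsection{Lower bound}

Fix a rule and a horizon $T$. We first close the chain into a cycle. Hand generation $0$ a dummy vector $\ty_0$, which it ignores. Draw $\ty_0$ from the conditional law of $\ty_{T+1}$ given $(\theta,\omega)$, conditionally independently of everything else. Let $\nu$ be an independent uniform element of $\{0,\dots,T\}$, and put
\[
\Xi=(\omega,\nu),\qquad(\eps,y,\ty,\hb,z,\ty^+)=(\eps_\nu,y_\nu,\ty_\nu,\hb_\nu,\te_{\nu+1},\ty_{\nu+1}),\qquad a=X\hb .
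\]
These variables have three properties.
\begin{itemize}
\item[(P1)] $\Xi$ is independent of $\theta$, the vector $\eps\sim\cN(0,I)$ is independent of $(\theta,\Xi,\ty)$, and $\hb$ is a function of $(y,\ty,\Xi)$.
\item[(P2)] $\ty^+=a+z$, where $z\sim\cN(0,I)$ is independent of $(\theta,\Xi,\eps,\ty)$.
\item[(P3)] The conditional laws of $\ty$ and $\ty^+$ given $(\theta,\Xi)$ differ only by a cyclic shift of $\nu$. Hence $(\theta,\ty)$ and $(\theta,\ty^+)$ have the same law, and $h(\ty_{\le j}\mid\theta,\Xi)=h(\ty^+_{\le j}\mid\theta,\Xi)$ for all $j$, in any fixed orthonormal basis.
\end{itemize}
Let $K$ be the centered Gaussian law with the same second moments as $(\theta,\eps,\ty,\hb)$. By (P1)--(P3) it is admissible, and by \eqref{eq:risk} we have $r(K)=(T+1)^{-1}\sum_{t\le T}R_t$. It remains to prove that $\Psi(K)\ge0$.

The next lemma says that a chain which responds to the noise in its real labels must carry a corresponding amount of entropy in its synthetic labels.

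\begin{lemma}[Entropy of the synthetic labels]\label{lem:entropy}
We have
\[
2h(\ty\mid\theta,\Xi)\ge n\log(2\pi e)-\log\det\Cov_K(\eps\mid d).
\]
\end{lemma}

\begin{proof}
Write $\cG=(\theta,\Xi)$. Fix an invertible $G\in\R^{n\times n}$ and set
\[
\zeta=G^{-1}\eps,\qquad x=\ty+\zeta,\qquad P=\E[(d-\zeta)(d-\zeta)^\top].
\]
Work in an orthonormal basis in which $P$ is diagonal, with entries $P_1\le\dots\le P_n$. Define
\[
A_i=(2\pi e)^{-1}e^{2h(\ty_i\mid\ty_{<i},\cG)},\qquad v_i=\Var(\zeta_i\mid\zeta_{<i})>0 .
\]
We have $1\le A_i<\infty$, because $\ty$ has finite second moments and its conditional law is a convolution with $\cN(0,I)$.

By (P1), $\zeta$ is Gaussian and independent of $(\ty,\cG)$. Conditioning reduces entropy, so \eqref{eq:epi} gives
\begin{equation}\label{eq:step1}
2h(x_i\mid x_{<i},\cG)\ge2h(\ty_i+\zeta_i\mid\ty_{<i},\zeta_{<i},\cG)\ge\log\big(2\pi e(A_i+v_i)\big).
\end{equation}
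Next we bound the information between $x_{\le j}$ and $\ty^+_{\le j}$ in two ways, as in the one-step converse of \citet{grover}. By (P2) and (P3),
\[
2I(x_{\le j};\ty^+_{\le j}\mid\cG)\le2h(\ty^+_{\le j}\mid\cG)-2h(z_{\le j})=\sum_{i\le j}\log A_i .
\]
On the other hand, $\ty^+-x=d-\zeta+z$ has second moment matrix $I+P$. By \eqref{eq:step1} and \eqref{eq:maxent},
\[
2I(x_{\le j};\ty^+_{\le j}\mid\cG)\ge2h(x_{\le j}\mid\cG)-2h\big((x-\ty^+)_{\le j}\big)\ge\sum_{i\le j}\log\frac{A_i+v_i}{1+P_i}.
\]
Put $s_i=\log(1+v_i/A_i)>0$ and $t_i=\log(1+P_i)$. The last two displays show that
\begin{equation}\label{eq:partial}
\sum_{i\le j}(s_i-t_i)\le0\qquad\text{for }j=1,\dots,n .
\end{equation}
In particular $0<t_1\le\dots\le t_n$. The function $f(s)=\log(e^s-1)$ is increasing and concave on $(0,\infty)$, so $f'(t_1)\ge\dots\ge f'(t_n)>0$. Concavity, followed by summation by parts with \eqref{eq:partial}, gives
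\[
\sum_i\log\frac{v_i}{A_iP_i}=\sum_i\big(f(s_i)-f(t_i)\big)\le\sum_if'(t_i)(s_i-t_i)\le0 .
\]
Since $\prod_iv_i=\det(G)^{-2}$, this yields
\[
2h(\ty\mid\cG)-n\log(2\pi e)=\sum_i\log A_i\ge-\log\det(GPG^\top)=-\log\det\E[(\eps-Gd)(\eps-Gd)^\top].
\]
Now let $G$ tend, through invertible matrices, to the regression matrix of $\eps$ on $d$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{thm:main}(i)}
Expand $h(\theta,\ty\mid y,\Xi)$ by the chain rule in both orders. By (P1), this gives
\[
h(\theta\mid y,\ty,\Xi)+h(\ty\mid y,\Xi)=h(\theta\mid y)+h(\ty\mid\theta,\Xi).
\]
Since $\hb$ is a function of $(y,\ty,\Xi)$, the left side is at most $h(\theta\mid y,\ty,\hb)+h(\ty\mid y)$. Bound these two terms by \eqref{eq:maxent}. On the right, $(\theta,y)$ is Gaussian, and Lemma~\ref{lem:entropy} applies to the last term. The factors $2\pi e$ cancel, leaving $\Psi(K)\ge0$. Hence $r(K)\ge\cR_n$. \qed

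\subsection{Reduction to hybrid schemes}

\subsubsection*{Proof of Proposition~\ref{prop:hybrid}(i)}
The labels of a hybrid scheme obey
\[
\ty_{t+1}=WW^\top\ty_t+W\theta+XU+W\eps_t+\te_{t+1}.
\]
Let $N=(I-WW^\top)^{-1}$. Since $\sum_{k\ge0}(WW^\top)^{2k}(I+WW^\top)=N$, the stationary law is given by
\begin{equation}\label{eq:stat}
\ty\mid(\theta,U)\sim\cN\big(N(W\theta+XU),\,N\big),
\end{equation}
with $\eps$ independent of $(\theta,U,\ty)$. Stationarity implies admissibility. Moreover,
\[
d=W\eps-N^{-1}\big(\ty-\E[\ty\mid\theta,U]\big).
\]
It follows that
\begin{equation}\label{eq:dcov}
\Cov(d)=WW^\top+N^{-1}=I,\qquad\Cov(\eps\mid d)=I-W^\top W,
\end{equation}
and the last matrix has determinant $1/\det N$. The triples $(y,\ty,\hb)$ and $(y,\ty,U)$ determine each other. Therefore
\[
\tfrac12\Psi(K)=h(\theta\mid y,\ty,U)-h(\theta\mid y)+h(\ty\mid y)-h(\ty\mid\theta,U).
\]
Since $h(\ty\mid y)-h(\theta\mid y)=h(\ty\mid\theta)-h(\theta\mid y,\ty)$, the right side is $I(U;\ty\mid\theta)-I(U;\theta\mid y,\ty)$. Expanding $I(U;\theta,y,\ty)$ in two ways shows that this equals $I(U;y,\ty)-I(U;\theta)$. \qed

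\medskip
We record one more consequence of \eqref{eq:stat}. In $\log\mathsf p(y,\ty\mid\theta,U)$, the only term involving both $\theta$ and the labels is $\theta^\top S$, where $S=y+W^\top\ty$. Thus $S$ is sufficient for $\theta$ given $U$, and under the stationary law
\begin{equation}\label{eq:suff}
\Cov(\theta\mid y,\ty,\hb)=\Cov(\theta\mid S,U).
\end{equation}

\subsubsection*{Proof of Proposition~\ref{prop:hybrid}(ii)}
Let $(\theta,\eps,\ty,\hb)\sim K$. By \eqref{eq:steady},
\[
\E[\theta d^\top]=0,\qquad\E[ad^\top]+\E[da^\top]=\E[dd^\top]-I .
\]
The matrix $I+\E[ad^\top]$ therefore has symmetric part $(I+\E[dd^\top])/2\succ0$, so it is invertible. Define
\[
W=(I+\E[ad^\top])^{-1}\E[a\eps^\top],\qquad\eta=\eps-W^\top d .
\]
Then $\E[a\eta^\top]=W$ and $\E[\theta\eta^\top]=0$.

Let $\eps^+$ and $z$ be new independent $\cN(0,I)$ vectors, and put $\ty^+=a+z$. Consider
\begin{align*}
S&=\theta+\eps+W^\top\ty=(\theta+W^\top a)+\eta,\\
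S^+&=\theta+\eps^++W^\top\ty^+=(\theta+W^\top a)+\eps^++W^\top z .
\end{align*}
By admissibility, $(\theta,S)$ and $(\theta,S^+)$ have the same law. Equating the covariances of $S$ and $S^+$ gives $\Cov(\eta)+2W^\top W=I+W^\top W$. Hence
\begin{equation}\label{eq:eta}
I-W^\top W=\Cov(\eta)\succeq\Cov_K(\eps\mid d)\succ0,\qquad\E[S\eta^\top]=W^\top W+\Cov(\eta)=I,
\end{equation}
where strict positivity follows from $\Psi(K)>-\infty$. Now set
\[
\Gamma=\E[\hb\eta^\top],\qquad U=\hb-\Gamma S .
\]
We have $X\Gamma=W$ and $\|W\|_{\rm op}<1$. Also $I(U;\theta)\le I(y,\ty,\hb;\theta)<\infty$, again because $\Psi(K)>-\infty$. So $(\Gamma,U)$ is a hybrid scheme.

By \eqref{eq:eta}, $\E[U\eta^\top]=0$. Thus $U$ is uncorrelated with $S-S^+=\eta-\eps^+-W^\top z$, and the Gaussian vectors $(\theta,U,S)$ and $(\theta,U,S^+)$ have the same law. Putting $\hb^+=\Gamma S^++U$, we see that $(\theta,U,\hb^+)$ has the same law as $(\theta,U,\hb)$. This law is therefore invariant under \eqref{eq:hybrid}, and the stationary law $K'$ of the scheme is the law of $(\theta,\eps^+,\ty^+,\hb^+)$.

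The laws $K$ and $K'$ agree on $(\theta,\hb)$ and on $(\theta,y,\ty)$. They therefore have the same $r$ and the same $\Cov(\ty\mid y)$. By \eqref{eq:dcov} and \eqref{eq:eta}, $\Cov_{K'}(\eps\mid d)\succeq\Cov_K(\eps\mid d)$. Finally, $(S,U)$ is a linear function of $(y,\ty,\hb)$, so \eqref{eq:suff} gives
\[
\Cov_{K'}(\theta\mid y,\ty,\hb)=\Cov(\theta\mid S^+,U)=\Cov(\theta\mid S,U)\succeq\Cov_K(\theta\mid y,\ty,\hb).
\]
Hence $\Psi(K')\ge\Psi(K)$. \qed

\subsubsection*{A purely digital scheme}
For $D\succ0$, take $\Gamma=0$ and $U=X^\dagger(\theta+\xi)$, where $\xi\sim\cN(0,D)$ is independent of $\theta$. Call the stationary law $K_D$. Here $2I(U;\ty)=\log\det(Q+D+I)$ and $2I(U;\theta)=\log\det(Q+D)-\log\det D$. Consequently
\begin{equation}\label{eq:digital}
\Psi(K_D)\ge\log\det D,\qquad r(K_D)=b\cB_n+\Tr[(X^\dagger)^\top\Sigma X^\dagger D].
\end{equation}
Also $\Cov_{K_D}(\theta\mid y,\ty,\hb)=(Q^{-1}+I+D^{-1})^{-1}$.

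\subsection{Upper bound}\label{app:upper}

\subsubsection*{Proof of Theorem~\ref{thm:main}(ii)}
Fix $\alpha\in(0,1)$. Below, $C$ depends only on $(\tau,b)$, and the constants in $O(\cdot)$ depend only on $(\alpha,\tau,b)$.

\emph{Step 1: A scheme with slack.} Let $K_0=K_D$ with $D=eI$. By \eqref{eq:digital} and Assumption~\ref{ass}(ii),
\[
\Psi(K_0)\ge n,\qquad \cR_n\le r(K_0)\le C,\qquad\Cov_{K_0}(\theta\mid y,\ty,\hb)\succeq c_0I,
\]
where $c_0=(2+1/(b\tau))^{-1}$. Choose an admissible $K_1$ with $\Psi(K_1)\ge0$ and $r(K_1)\le\cR_n+\alpha$. Apply Proposition~\ref{prop:hybrid} to the covariance matrix $(1-\alpha)K_1+\alpha K_0$. By concavity and \eqref{eq:suff}, we obtain a hybrid scheme whose stationary law satisfies
\begin{equation}\label{eq:slack}
r\le\cR_n+C\alpha,\qquad I(U;y,\ty)\ge I(U;\theta)+\frac{\alpha n}2,\qquad\Cov(\theta\mid S,U)\succeq\alpha c_0I .
\end{equation}

\emph{Step 2: Replacing $\theta$ by the warm-up average.} Since $XX^\dagger=I$, the warm-up in Algorithm~\ref{alg} gives $y_m+\ty_m=\sum_{t=0}^my_t+\sum_{t=1}^m\te_t$. Thus $\bar y-\theta\sim\cN(0,\varsigma I)$ is independent of $\theta$, with $\varsigma=(2m+1)/(m+1)^2$. Choose $m$, depending only on $(\alpha,\tau,b)$, so that $\varsigma\le\alpha^2c_0/4$.

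Under the stationary law, write $V=(S,U)=H\theta+\xi$, with $\xi\sim\cN(0,\Omega)$ independent of $\theta$. For every vector $v$, \eqref{eq:slack} gives
\[
v^\top\Omega v=\E(v^\top H\theta-v^\top V)^2\ge v^\top H\Cov(\theta\mid V)H^\top v\ge\alpha c_0\|H^\top v\|^2 .
\]
Hence $\varsigma HH^\top\preceq(\alpha/4)\Omega$. We may therefore realize the same law of $(\theta,V)$ as
\[
V=H\bar y+\xi',\qquad\xi'\sim\cN(0,\Omega-\varsigma HH^\top)\text{ independent of }(\theta,\bar y).
\]
This defines the joint law of $(\theta,\bar y,S,U)$ used in the encoding step. Under it, $\theta$ and $V$ are conditionally independent given $\bar y$. Since $H$ has rank at most $n$,
\begin{equation}\label{eq:ratebar}
I(U;\bar y)\le I(U;\theta)+I(V;\bar y\mid\theta)\le I(U;\theta)-\frac n2\log\Big(1-\frac\alpha4\Big)\le I(U;\theta)+\frac{\alpha n}4 .
\end{equation}
The decoding step uses the density $\mathsf p(y,\ty\mid U)$ of the stationary law. Take $L=\lceil e^{I(U;\bar y)+\alpha n/8}\rceil$. By \eqref{eq:slack} and \eqref{eq:ratebar},
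\begin{equation}\label{eq:L}
I(U;\bar y)+\frac{\alpha n}8\le\log L\le I(U;y,\ty)-\frac{\alpha n}8+\log2 .
\end{equation}

\emph{Step 3: One cycle.} Consider an ideal experiment with the same random list. In it, $J$ is uniform and $\bar y\sim\mathsf p(\cdot\mid U_J)$. Then $\theta$ is drawn from its conditional law given $\bar y$, and, independently, $S$ is drawn from its conditional law given $(\bar y,U_J)$. By Bayes' rule, the conditional law of $(J,\theta,S)$ given $\bar y$ and the list is the same as in Algorithm~\ref{alg}. The total variation distance between the two experiments is therefore the left side of \eqref{eq:cover} with $Y=\bar y$. Take $x=I(U;\bar y)+\alpha n/16$ there. By \eqref{eq:L} and Chebyshev's inequality, the distance is $O(1/n)$.

In the ideal experiment, $(\theta,U_J,S)$ has the stationary law and is independent of $J$ and of the other list entries. Run \eqref{eq:hybrid} with $U=U_J$, starting from $\Gamma S+U_J$ at time $m$, and call this the reference run. It is stationary, and it remains independent of the other list entries. Apply \eqref{eq:pack} with $Y=(y,\ty)$ and $x=I(U;y,\ty)-\alpha n/16$. By \eqref{eq:L} and Chebyshev's inequality, at each time $t>m$ the decoder errs on the reference labels with probability $O(1/n)$. Each reference output is a centered Gaussian vector with $\E\|\hb\|_\Sigma^2\le C$, so $\E\|\hb\|_\Sigma^8\le C$. It is thus moved by $\Pi$ with probability $O(1/n)$.

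Algorithm~\ref{alg} follows the reference run until one of these two events first occurs. By a union bound, we can couple the algorithm with the reference run so that $\theta$ and all outputs at times $m\le t\le2\sqrt n$ agree outside an event $\mathcal E$ of probability $O(n^{-1/2})$. Because of the projection, the algorithm's output satisfies
\[
\E\big[\|\hb_t-X^\dagger\theta\|_\Sigma^2\mathbf 1_{\mathcal E}\big]\le2n^{1/4}\Pb(\mathcal E)+2\big(\E\|X^\dagger\theta\|_\Sigma^4\,\Pb(\mathcal E)\big)^{1/2}=O(n^{-1/4}).
\]
So $R_t\le\cR_n+C\alpha+O(n^{-1/4})$ for $m\le t\le2\sqrt n$. During the warm-up, $R_t\le Cm^2$.

\emph{Step 4: Restarts.} Let $k=\lfloor\sqrt n\rfloor$, which exceeds $m$ for large $n$. Include in the seed a uniform element $\nu$ of $\{0,\dots,k-1\}$, and restart Algorithm~\ref{alg} at the times $\nu+jk$, $j\ge1$. The first generation of a cycle ignores its synthetic labels, so Step 3 applies to each cycle conditionally on $\nu$. A fixed generation $t\ge m$ falls in a warm-up with probability at most $m/k$. Hence
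\[
\sup_{t\ge m}R_t\le\cR_n+C\alpha+O(n^{-1/4}).
\]
Choose $\alpha$ with $C\alpha\le\delta/2$, put $t_0=m$, and take $n_0$ large. \qed

\section{Proofs of remaining results}\label{app:rest}

We first verify \eqref{eq:ellpsi}. By \eqref{eq:stat}, a scalar scheme has $\ty\mid(\theta,U)\sim\cN(g\theta+NU,N)$. Hence $\E[a\mid\theta]=\mu\theta$ and $\Var(a\mid\theta)=N-1+B$, which gives $\ell_q$. The four conditional variances in \eqref{eq:psi} are
\begin{align*}
\Var(\theta\mid y,\ty,U)&=\big(c+g^2/N+(\mu-g)^2/B\big)^{-1},&\Var(\eps\mid d)&=1/N,\\
\Var(\ty\mid y)&=\mu^2/c+N+B,&\Var(\theta\mid y)&=1/c,
\end{align*}
which gives $\psi_q$. The only other scalar hybrid schemes have $U=0$, that is, $B=0$ and $\mu=g$. We call them \emph{linear}. They have $\psi_q=0$ and are limits of \eqref{eq:ellpsi} as $B\downarrow0$ with $\mu=g$, so including them does not change $\Phi_\lambda$.

\subsubsection*{Proof of Theorem~\ref{thm:iso}}
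When $\Sigma=I$, replacing $\hb$ by $X^\dagger a$ preserves admissibility, does not increase $r$, and does not decrease $\Psi$. So we may regard $K$ as a law of $(\theta,\eps,\ty,a)$. Work in an eigenbasis of $Q$, with eigenvalues $q_i$. Then
\[
r(K)=b\Big(1-\frac np\Big)+\frac bp\sum_{i=1}^n\frac{\E(a_i-\theta_i)^2}{q_i}.
\]
Changing the sign of $(\theta_i,\eps_i,\ty_i,a_i)$ for one index $i$ preserves admissibility, $r$ and $\Psi$. Averaging the covariance matrix over all sign changes makes these $n$ blocks independent, and by concavity it does not decrease $\Psi$. For independent blocks, $\Psi$ is the sum of its scalar versions.

The program is convex, and it is strictly feasible by \eqref{eq:digital}. Lagrange duality therefore applies, and the Lagrangian separates over $i$. By Proposition~\ref{prop:hybrid}(ii) in one dimension, each scalar infimum may be restricted to hybrid schemes, where it equals $\Phi_\lambda(q_i)$. This proves the formula for $\cR_n$, with a supremum over $\lambda$.

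It remains to show that the supremum is attained and that $F_b$ is continuous. Let $q$ range over $[q_-,q_+]\subset(0,\infty)$. The zero estimator and \eqref{eq:digital} give
\[
\Phi_\lambda(q)\le\min\{1,\ e/q-\lambda\},
\]
while $\Phi_0\ge0$. So we may restrict $\lambda$ to $[0,e/q_-]$. By \eqref{eq:psi},
\[
\psi_q\le\log\Var(\ty\mid y)\le\log\E(\ty-y)^2=\log(2+q\ell_q).
\]
On this range of $(\lambda,q)$, it follows that $\Phi_\lambda(q)$ is bounded and that $\ell_q$ is bounded over all near-minimizers. For fixed $(w,\mu,B)$ we have $|\partial\ell_q/\partial q|\le\ell_q/q$ and $|\partial\psi_q/\partial\log c|\le1$. Hence $\Phi_\lambda$ is Lipschitz on $[q_-,q_+]$, uniformly in $\lambda\le e/q_-$.

Consequently $F_b$ is weakly continuous on measures supported in a fixed compact subset of $(0,\infty)$. As an infimum of affine functions, $\Phi_\lambda(q)$ is upper semicontinuous in $\lambda$. By Fatou's lemma so is its integral, and the supremum is attained. The statement for the proportional regime now follows from Theorem~\ref{thm:main} and $\pi_n\Rightarrow\pi_\gamma$. \qed

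\subsubsection*{Proof of Theorem~\ref{thm:kappa}}
For a scalar scheme, put $M=N+B$ and $\rho=(\mu^2+cM)^{1/2}$. When $B>0$, the condition $\psi_q\ge0$ reads $cB^2+(\mu^2-g^2)B\ge N(\mu-g)^2$. Direct expansion gives
\[
M\big[cB^2+(\mu^2-g^2)B-N(\mu-g)^2\big]=B^2\rho^2-N^2(\mu-wM)^2 .
\]
Since $B/N=M(1-w^2)-1$, we obtain
\begin{equation}\label{eq:criterion}
\psi_q\ge0\quad\Longleftrightarrow\quad M(1-w^2)-1\ge\frac{|\mu-wM|}{\rho}.
\end{equation}
For linear schemes, both sides of the last inequality vanish.

(i) Let $\rho_0=\sqrt{2+\kappa_\star}$, and take $\mu=1$, $M=1+\kappa_\star$ and $w=1/(2\rho_0)$. Then $wM<1$, and \eqref{eq:kappa} says that
\[
M(1-w^2)-1=(1-wM)/\rho_0>0 .
\]
Thus $B=M-N>0$. Since $c\ge1$ we have $\rho\ge\rho_0$, so \eqref{eq:criterion} holds for every $q$. Use this scalar scheme independently in each eigendirection of $Q$, and put $\hb=X^\dagger a$. Then $\Psi\ge0$ and $a-\theta\sim\cN(0,\kappa_\star I)$, so $r=b\cB_n+\kappa_\star\cV_n$. For the second bound, let $\Lambda=(X^\dagger)^\top\Sigma X^\dagger$ and take $D=\det(\Lambda)^{1/n}\Lambda^{-1}$ in \eqref{eq:digital}.

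(ii) The upper bounds follow from (i) and the Marchenko--Pastur integrals
\[
\int s^{-1}\,d\pi_\gamma=\frac\gamma{\gamma-1},\qquad\int\log s\,d\pi_\gamma=-1-(\gamma-1)\log\Big(1-\frac1\gamma\Big).
\]
By definition, $\kappa(\gamma,b)=(1-1/\gamma)\,bF_b(\pi_\gamma)$. As $\gamma\to\infty$, the law $\pi_\gamma$ converges to the point mass at $1$, with supports shrinking to $\{1\}$. Continuity of $F_b$, Theorem~\ref{thm:iso} with $n=p=1$, and Proposition~\ref{prop:hybrid} give
\[
\lim_{\gamma\to\infty}\kappa(\gamma,b)=\inf\big\{b(1-\mu)^2+M-1:\ \psi_b\ge0\big\}\le\kappa_\star ,
\]
where the infimum is over scalar hybrid schemes. Take near-minimizers as $b\to\infty$. Then $\mu\to1$, $c\to1$, and $M\ge1$ stays bounded. By \eqref{eq:criterion} and the inequality $w/\rho-w^2\le1/(4\rho^2)$,
\[
M-1+\frac M{4\rho^2}\ge M(1-w^2)-1+\frac{wM}\rho\ge\frac\mu\rho .
\]
At any limit point $\kappa$ of $M-1$, the left side of \eqref{eq:kappa} is therefore at least its right side. Hence $\kappa\ge\kappa_\star$. \qed

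\subsubsection*{Proof of Theorem~\ref{thm:threshold}}
\emph{Step 1: The best spectral rule.} Fix a direction with signal variance $q$ and weights $(\phi_1,\phi_2)$. In the long run, the fitted value has mean $g\theta$ and variance $v$ given $\theta$, where
\[
g=\frac{\phi_1}{1-\phi_2},\qquad v=\frac{\phi_1^2+\phi_2^2}{1-\phi_2^2},\qquad v(1+v)-g^2=\frac{(\phi_1^2-\phi_2)^2}{(1-\phi_2^2)^2}.
\]
For a given $g$, the variance is thus smallest when $\phi_1=w$ and $\phi_2=w^2$, with $g=w/(1-w^2)$. This is a linear hybrid scheme, with relative error $(1-g)^2+(\sqrt{1+4g^2}-1)/(2q)$. This expression is strictly convex in $g$. Its minimizer lies in $(0,1)$ and solves
\begin{equation}\label{eq:foc}
q(1-g)=\frac g{\sqrt{1+4g^2}}=\frac w{1+w^2}.
\end{equation}
This is \eqref{eq:wq}, and it shows that $w(q)$ increases from $0$ to $\varphi^{-1}$. Call the minimum value $\ell^{\spe}(q)$. It is continuous in $q$, and
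\[
\cR_n^{\spe}=b\Big(1-\frac np\Big)+\frac{bn}p\int\ell^{\spe}(bs)\,d\pi_n(s).
\]
Since linear schemes have $\psi_q=0$, we always have $\Phi_\lambda(q)\le\ell^{\spe}(q)$.

\emph{Step 2: When $\Phi_\lambda(q)=\ell^{\spe}(q)$.} A scalar scheme has $\E[a\theta]=\mu q$ and $\E[a\eps]=w$. It also has $\E[a\ty]=\E[a^2]$, by \eqref{eq:steady} and \eqref{eq:dcov}. Its covariance matrix is therefore affine in the coordinates $(w,\mu,\E a^2)$. In these coordinates $\ell_q-\lambda\psi_q$ is convex, and $B=\E a^2-q\mu^2-w^2/(1-w^2)$ is concave. The segment from the best linear scheme to any scheme with $B>0$ thus consists of schemes and starts with velocity $\dot B>0$. Conversely, every direction with $\dot B>0$ leads into the set of schemes. So $\Phi_\lambda(q)=\ell^{\spe}(q)$ if and only if $\ell_q-\lambda\psi_q$ has a nonnegative derivative at the best linear scheme in every such direction.

Write $u=\mu-g$ and $\varrho^2=g^2+cN$, so that
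\[
\psi_q=\log\frac{\varrho^2+2gu+u^2+cB}{\varrho^2+Nu^2/B}.
\]
At the base point, $w=w(q)$ and $u=B=0$. Normalize $\dot B=1$. The velocity $\dot w$ does not contribute to the derivative of $\psi_q$, and by \eqref{eq:foc} it does not contribute to that of $\ell_q$. The derivative of $q(\ell_q-\lambda\psi_q)$ is
\[
1-\frac{2w}{1+w^2}\,\dot u+\frac{\lambda q}{\varrho^2}\big(N\dot u^2-2g\dot u-c\big).
\]
For $\lambda=0$ this takes negative values. For $\lambda>0$ its minimum over $\dot u\in\R$ is
\[
\frac{1-w^2}{1+w^2}\Big(1-x-\frac{w^2\varrho^2}x\Big),\qquad\text{where }x=\lambda q(1+w^2)=\frac{\lambda w}{1-g}.
\]
Substituting \eqref{eq:wq} into $c=1+1/q$ gives $w^2\varrho^2=wk(w)$, with $k(w)=(1-w^3-w^4)/(1-w^2)^2$. We conclude that
\begin{equation}\label{eq:chi}
\Phi_\lambda(q)=\ell^{\spe}(q)\quad\Longleftrightarrow\quad\lambda>0\ \text{ and }\ \chi_\lambda(w):=\frac{\lambda w}{1-g}+\frac{k(w)(1-g)}\lambda\le1 .
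\end{equation}

\emph{Step 3: Solving the inequality.} We have $k(0)=1$ and
\[
k'(w)=\frac{w(4-3w-4w^2-w^3)}{(1-w^2)^3}>0\quad\text{on }(0,\varphi^{-1}).
\]
So $wk(w)$ is increasing, and it equals $1/4$ exactly at $w_c$, with $w_c<1/4$. If $q>q_c$, then $\chi_\lambda(w)\ge2\sqrt{wk(w)}>1$ for every $\lambda>0$. Hence
\begin{equation}\label{eq:above}
\Phi_\lambda(q)<\ell^{\spe}(q)\qquad\text{for all }\lambda\ge0\text{ and }q>q_c .
\end{equation}
Now let $\lambda_c=(1-g(w_c))/(2w_c)$, so that $\chi_{\lambda_c}(w_c)=1$. On $(0,1/4]$ we have $g\le4/15$ and $kg'\le(16/15)^4(17/16)<2$. The first bound gives $\lambda_c>22/15>\sqrt2$. Therefore $\chi_{\lambda_c}'\ge\lambda_c-kg'/\lambda_c>0$ on $(0,w_c]$, and \eqref{eq:chi} yields
\begin{equation}\label{eq:below}
\Phi_{\lambda_c}(q)=\ell^{\spe}(q)\qquad\text{for all }q\le q_c .
\end{equation}
The maximum defining $F_b$ is attained. By \eqref{eq:above} and \eqref{eq:below}, we thus have $F_b(\pi)=\int\ell^{\spe}(bs)\,d\pi(s)$ if and only if $\pi\{s:bs>q_c\}=0$. Apply this to $\pi_n$ and to $\pi_\gamma$, and use Theorem~\ref{thm:iso}. \qed

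\section{Details of Section~\ref{sec:fresh}}\label{app:fresh}

\subsubsection*{Proof of Theorem~\ref{thm:fresh}}
\emph{Lower bound.} Fix $t\ge1$. Let $\beta^\perp\in\R^{p-n}$ be the coordinates of $\beta$ in an orthonormal basis of $\ker X_t$. Then $\beta^\perp\sim\cN(0,bI/p)$ is independent of $(y_t,X_t,\omega)$. The model $\hb_t$ yields an estimate of $\beta^\perp$ with mean squared error at most $R_t$. Since $X_t$ is independent of $(\hb_{t-1},\beta)$, we also have $\E\|\ty_t-y_t\|^2=n(2+R_{t-1})$. Two applications of the Gaussian maximum entropy bound give
\[
\frac{p-n}2\log\frac{b(1-n/p)}{R_t}\le I(\beta^\perp;\ty_t\mid y_t,X_t,\omega)\le h(\ty_t-y_t)-h(\te_t)\le\frac n2\log(2+R_{t-1}).
\]
Thus $\bar R=\max\{R_{t-1},R_t\}$ satisfies
\[
3\max\{\bar R^{\gamma_n},\bar R^{\gamma_n-1}\}\ge\bar R^{\gamma_n-1}(2+\bar R)\ge\big(b(1-1/\gamma_n)\big)^{\gamma_n-1}.
\]
As $b\ge1$, this gives $\bar R\ge c_\gamma b^{1-1/\gamma_n}$ for all $t\ge1$ and all large $n$. The lower bound follows in either order of limits.

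\emph{Upper bound.} Condition on $\beta$ and on $\hb_{t-1}=v\in\cC$. The probability that another point $v'\in\cC$ fits $\ty_t$ at least as well as $v$ is at most
\[
\E\exp\big(-\|X_t(v-v')\|^2/8\big)=\big(1+\|v-v'\|^2/4\big)^{-n/2}.
\]
Group the points $v'$ into shells $s\le\|v-v'\|<2s$, where $s=2^j\Delta\le4\sqrt b$ and $j\ge0$. By comparing volumes, a shell contains at most $(1+4s/\Delta)^p\le(5s/\Delta)^p$ points. Since $\gamma_n>1$, its total contribution is at most
\[
\Big[\Big(\frac{5s}\Delta\Big)^{\gamma_n}\frac2s\Big]^n\le\Big[\Big(\frac{20\sqrt b}\Delta\Big)^{\gamma_n}\frac1{2\sqrt b}\Big]^n=2^{-n}.
\]
There are at most $1+\log_2b$ shells, so $\Pb(\check\beta_t\ne\hb_{t-1}\mid\beta)\le(1+\log_2b)2^{-n}$.

Suppose $\|\beta\|\le2\sqrt b$. When $\check\beta_t=\hb_{t-1}$, the vector being rounded in \eqref{eq:round} differs from $\beta$ by
\[
(I-X_t^\dagger X_t)(\hb_{t-1}-\beta)+X_t^\dagger\eps_t .
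\]
Projection onto the ball does not increase this distance, and rounding adds at most $\Delta$ because $\cC$ is maximal. When $\check\beta_t\ne\hb_{t-1}$, the error is at most $4\sqrt b$. We have $\E[X_t^\dagger X_t]=(n/p)I$ and $\E\|X_t^\dagger\eps_t\|^2=n/(p-n-1)$. By Minkowski's inequality, $e_t=(\E[\|\hb_t-\beta\|^2\mid\beta])^{1/2}$ satisfies
\[
e_t\le\sqrt{1-1/\gamma_n}\;e_{t-1}+\sqrt{\frac n{p-n-1}}+\Delta+4\sqrt{b(1+\log_2b)2^{-n}} .
\]
Iterating from $e_0\le4\sqrt b$ gives
\[
e_t\le4\sqrt b\,(1-1/\gamma_n)^{t/2}+2\gamma_n\big(\Delta+(\gamma-1)^{-1/2}+o(1)\big),
\]
where $o(1)\to0$ as $n\to\infty$, uniformly in $t$. The event $\|\beta\|>2\sqrt b$ contributes $o(1)$ to $R_t$, also uniformly in $t$, because its probability tends to zero, $\E\|\beta\|^4$ is bounded and $\|\hb_t\|\le2\sqrt b$. Since $\Delta^2\to400\,b^{1-1/\gamma}$ and $b\ge1$, the upper bound follows in either order of limits. \qed

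\end{document}
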